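# How Many Partial States Does Regression with Sensing Actions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many of the $3^n$ three-valued states a conditional plan can need. We work in the STRIPS-like language of Tuan, Baral and Son, which has $n$ Boolean fluents, sensing actions, no conditional effects, and sets of literals as initial state and goal. We prove that regression, with suitably chosen steps, solves every solvable problem through $O(\lambda^n/n^\gamma)$ partial states, where $\lambda=2.9196\ldots$ and $\gamma\approx0.3614$. When the number of actions is unrestricted, this order is attained, and it is also the worst-case order of the smallest plan graph. With polynomially many actions, it is attained up to a polynomial factor. For problems without dead ends, we construct a plan graph in time $\lambda^n$ times a polynomial in the input size, and this base is optimal. For general problems, deciding whether a plan exists requires base 3 unless the Strong Exponential Time Hypothesis fails.

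## 1. Introduction and Motivation

### 1.1 Introduction and Motivation

A basic fact about classical planning is that a plan may need the whole state space. A binary counter on $n$ fluents forces every plan through all $2^n$ states. When the agent has incomplete information, the 0-approximation [Son and Baral 2001] records each fluent as true, false or unknown, which gives $3^n$ states. Tuan, Baral and Son [2004] adopt this semantics because its state space is small. They define regression over sensing actions and give a planner, **Solve**, which collects partial states until one of them holds initially. There are again $3^n$ partial states that it might collect.

*In this paper we ask how many of these states are ever needed.* The evident considerations suggest that nearly all are. A plan can have $2^n$ branches, each of length about $2^n$, which leaves ample room for $3^n$ states. Also, regression over an action that senses one fluent is the consensus rule for implicants, and a Boolean function can have $\Omega(3^n/n)$ prime implicants [Chandra and Markowsky 1978].

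The answer is exponentially smaller. Let $H$ be the binary entropy function, let $\alpha=0.7729\ldots$ be the positive solution of $H(\alpha)=\alpha$, and put

$$\lambda=4^\alpha=2.9196\ldots,\qquad \gamma=\frac1{1+\log_2\frac{\alpha}{1-\alpha}}\approx0.3614 .$$

*Over all solvable problems with $n$ Boolean fluents in the language of Tuan et al., the worst-case number of states needed is $\Theta(\lambda^n/n^\gamma)$.*

The upper bound has a short explanation. Most states have about $2n/3$ known fluents, and there are about $2^{0.918n}$ ways to choose these fluents. A plan that knows only $2n/3$ fluents has not branched often enough to reach that many sets. The lower bound takes more work. We must spread the branches over as many sets of known fluents as possible, and then force the agent through every assignment to each set. This has to be done although no precondition can say that a fluent is unknown.

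Our contributions are as follows.

- We determine the worst case within a constant factor, for every limit on the number of fluents sensed along a branch. The matching examples have exponentially many actions (Theorems 3.5 and 3.9).
- We attain the bound within a polynomial factor using polynomially many actions. This lower bound applies to regression and to all plan graphs, which branch only after sensing actions (Theorem 3.11).
- With no limit on the number of actions, we show that plans written as expressions have worst-case size $\Theta(4^n)$. Under the same convention, the exponential saving disappears when all fluents have $d\ge3$ values (Propositions 3.12 and 3.13).
- We give a planner with the optimal base $\lambda$ for problems without dead ends. For general problems, we show that base 3 is optimal under the Strong Exponential Time Hypothesis (Theorems 4.1 and 4.2).

### 1.2 Related Work

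The closest work is that of Tuan et al. [2004; 2006], who prove their regression sound and complete. The journal version also shows that, in this language, the 0-approximation has the same solutions as the possible-world semantics [Tuan et al. 2006, Proposition 2.9]. We know of no earlier bound with a base below 3 on the number of states needed.

Planning with sensing has mostly been analyzed in terms of complexity classes and relative succinctness [Baral et al. 2000; Rintanen 2004; Tu et al. 2007; Lang and Zanuttini 2013]. Such results do not determine the base of the exponential. Bäckström and Jonsson [2017] give closely matching time bounds with base 2 for classical planning, the lower bounds being conditional. Muise et al. [2014] and Komarnitsky and Shani [2016] build compact plan graphs by merging branches, and our bounds give the worst-case limit of such merging in the present language. Our planner uses the idea, familiar from replanning [Bonet and Geffner 2011], that without dead ends one can safely move toward either the goal or new information.

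The proofs use several standard tools: Kraft's inequality, pairwise independent hashing [Carter and Wegman 1979], the certification of a set by its known cardinality [Immerman 1988; Szelepcsényi 1988], and the grouping of variables in reductions from satisfiability [Lokshtanov et al. 2011]. The constant $1/\alpha=1.2938\ldots$ occurs in the write-once memories of Rivest and Shamir [1982]. The set of known fluents resembles such a memory, since it can only grow.

## 2. Background: Progression and Regression in a STRIPS-like Language

### 2.1 Action and Plan Representation

A planning problem is a tuple $P=\langle A,O,I,G\rangle$, where $A$ is a set of $n$ fluents and $O$ is a finite set of actions. A *state* is a consistent set of literals, and $I$ and $G$ are states. We use this one notation for both the a-states and the p-states of Tuan et al. We write $K(\sigma)$ for the set of fluents mentioned in $\sigma$, called its *known set*. For a set $X$ of fluents, $\sigma-X$ is $\sigma$ without its literals over $X$. An *assignment to $X$* is a state with known set $X$.

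Each action $a$ has a state $Pre_a$ as its precondition, and is executable in $\sigma$ if $Pre_a\subseteq\sigma$. Its set of outcomes $\Phi(a,\sigma)$ is then as follows.

- A *non-sensing action* has a state $\mathit{Eff}_a$, which combines its add and delete lists. Its only outcome is $\mathit{Eff}_a\cup(\sigma-K(\mathit{Eff}_a))$.
- A *sensing action* has a set of fluents $Sens_a$, disjoint from $K(Pre_a)$. Its outcomes are all states $\sigma'\supseteq\sigma$ with $K(\sigma')=K(\sigma)\cup Sens_a$.

*Conditional plans* are built from the empty plan $[\,]$ and non-sensing actions by sequential composition $p_1;p_2$ and by the construct
$$a;case(\varphi_1\to p_1,\ldots,\varphi_r\to p_r).$$
Here $a$ is a sensing action and the $\varphi_i$ are mutually exclusive conjunctions of literals. The following notion lets branches share their continuations freely.

**Definition 2.1 (Plan Graph).** A *plan graph* is a finite directed graph, possibly cyclic, with a start node. Each node is a stop node or carries an action. A non-sensing node has one successor. A sensing node selects its successor by an arbitrary partial function of the resulting state.

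Running a plan graph from $I$ gives an *execution tree*. Its vertices are labelled by a node and a state, and a vertex has one child for each outcome of its action. The graph is a *solution* if this tree is finite, all actions met are executable, all successors needed are defined, and every leaf is at a stop node with a state containing $G$.

A conditional plan is a plan graph with one node per occurrence of an action and one stop node. For conditional plans, our solutions are the progression solutions of Tuan et al.

A problem is *dead-end-free* if it has a solution from every state reachable from $I$ by executable actions.

### 2.2 Regression

The algorithm **Solve** of Tuan et al. [2004] maintains a set $N$ of plan-state pairs, initially $\{\langle[\,],G\rangle\}$. Each step adds a pair whose state is not yet in $N$. In our notation, the two kinds of step are as follows.

- **(R1)** Take $\langle p,\delta\rangle\in N$ and a non-sensing action $a$ such that $\delta\cap\mathit{Eff}_a\neq\emptyset$ and $\delta\cup\mathit{Eff}_a$ is consistent. If $\delta^*=(\delta\setminus\mathit{Eff}_a)\cup Pre_a$ is consistent, add $\langle a;p,\ \delta^*\rangle$.
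- **(R2)** Take a sensing action $a$, a nonempty $X\subseteq Sens_a$, and a state $\psi$ not mentioning $X$. Let $\xi_1,\ldots,\xi_r$ be the assignments to $X$. Take pairs $\langle p_i,\delta_i\rangle\in N$ such that each $\delta_i'=\delta_i\cup\psi\cup\xi_i$ is consistent and mentions all of $Sens_a$. If $\delta^*=Pre_a\cup\bigcup_i(\delta_i'-X)$ is consistent, add
$$\langle a;case(\psi\cup\xi_1\to p_1,\ldots,\psi\cup\xi_r\to p_r),\ \delta^*\rangle .$$

As in the completeness proof of Tuan et al., the pairs in (R2) need not be distinct. A run *succeeds* as soon as $N$ contains a pair $\langle p,\delta\rangle$ with $\delta\subseteq I$. The plan $p$ is then a solution [Tuan et al. 2004, Theorems 3.12 and 4.1].

## 3. The Number of States Needed by Regression and Progression

In this section, we introduce four measures of the size of a solution and show that they have the same worst-case order.

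**Definition 3.1 (Size Measures).** For a solvable problem $P$, let

- $act(P)$ be the least number of distinct actions executed by a solution;
- $graph(P)$ be the least number of nodes in a solution;
- $reg(P)$ be the least value of $|N|$ at which a run of **Solve** succeeds;
- $prog(P)$ be the least number of distinct states in the execution tree of a solution.

**Proposition 3.2 (Comparison).** *For every solvable problem $P$,*
$$act(P)\le graph(P)\le reg(P)\le prog(P).$$

**Proof:** In Appendix.

A solution has *sensing depth at most $s$* if, on each branch, at most $s$ fluents pass from unknown to known through sensing. For $0\le s\le n$, let $\mathcal P(n,s)$ be the class of problems with $n$ fluents that have such a solution. Thus $\mathcal P(n,n)$ consists of all solvable problems with $n$ fluents. Our bounds are stated in terms of

$$w_k=2^k\min\left\{2^s,\ 2^k,\ \binom nk\right\},\qquad W(n,s)=\max_{0\le k\le n}w_k .$$

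Throughout, "large $n$" means $n\ge n_0$ for an absolute constant $n_0$.

**Lemma 3.3 (Estimates).** *For large $n$ and $0\le s\le n$:*

1. *$\sum_k w_k\le5W(n,s)$, and $W(n,s)=w_{k^*}$ for some $k^*\ge0.76n$;*
2. *$W(n,n)=\Theta(\lambda^n/n^\gamma)$;*
3. *for fixed $\rho\in[0,\alpha]$, we have $W(n,\lfloor\rho n\rfloor)=2^{(\rho+\eta+o(1))n}$, where $\eta\in[\alpha,1]$ satisfies $H(\eta)=\rho$.*

**Proof:** In Appendix.

Item 3 describes how the base rises from 2 to $\lambda$ as more sensing is allowed.

### 3.1 Upper Bound Result

**Lemma 3.4 (Known Sets).** *The execution tree of a solution of sensing depth at most $s$ has at most $2^s$ leaves. For each $k$, it contains at most $\min\{2^s,2^k,\binom nk\}$ distinct known sets of size $k$.*

**Proof:** In Appendix.

**Theorem 3.5 (Upper Bound).** *For large $n$, every solution of sensing depth at most $s$ visits at most $5W(n,s)$ distinct states. Hence all four measures are at most $5W(n,s)$ on $\mathcal P(n,s)$.*

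**Proof:** In Appendix.

The first statement concerns every solution, so it also covers solutions that are optimal for any cost criterion.

### 3.2 Lower Bound Result

We now construct problems that need this many states. The agent will first learn a set of fluents that depends on what it observes, and will then count through all assignments to that set.

**Example 1 (Growing and Counting).** Take four fluents. Sense $x_1$, and then sense $x_2$ if $x_1$ is true and $x_3$ otherwise. As the third fluent, sense $x_3$ after $\{x_1,x_2\}$ and $x_4$ in the other three cases. The eight branches end in the known sets $\{x_1,x_2,x_3\}$, $\{x_1,x_2,x_4\}$ and $\{x_1,x_3,x_4\}$. Counting on these sets visits 24 of the 32 states with three known fluents. $\Box$

Fix *data fluents* $x_1,\ldots,x_m$ and integers $0\le t\le k\le m$.

**Definition 3.6 (Selector).** A *selector* consists of a residue $r_j\in\mathbb Z_{m-j}$ for each $0\le j<k$, and a residue $r_{j,\ell}\in\mathbb Z_{m-j}$ for each such $j$ and each data literal $\ell$. For a state $\sigma$ with $j<k$ data literals, put
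$$h(\sigma)=\Big(r_j+\sum_{\ell\in\sigma}r_{j,\ell}\Big)\bmod(m-j).$$
Let $next(\sigma)$ be the $(h(\sigma)+1)$-st unknown data fluent, in order of index.

For $y\in\{0,1\}^t$, put $y_j=0$ for $t<j\le k$. Let $\sigma_0(y)=\emptyset$, and obtain $\sigma_j(y)$ from $\sigma_{j-1}(y)$ by giving $next(\sigma_{j-1}(y))$ the value $y_j$. Write $K_y=K(\sigma_k(y))$.

**Lemma 3.7 (Spreading).** *If $k\ge3m/4$, then some selector gives at least $\frac1{15}\min\{2^t,\binom mk\}$ distinct sets $K_y$.*

**Proof:** In Appendix.

A selector determines the following *reference process*. A *situation* consists of a mode and a state $\sigma$ over the data fluents. The process starts in $(\mathit{grow},\emptyset)$ and stops in mode *done*.

- In mode *grow*, sense $next(\sigma)$ if $|\sigma|<t$, and make $next(\sigma)$ false if $t\le|\sigma|<k$. If $|\sigma|=k$, switch to *reset*.
- In mode *reset*, make the first true fluent false. If there is none, switch to *count*.
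- In mode *count*, flip the first known fluent if an even number of fluents are true. Otherwise flip the known fluent that follows the first true one. If no known fluent follows it, switch to *done*.

The last rule generates the reflected Gray code [Knuth 2011, §7.2.1.1]. Started from the all-false assignment, it visits each assignment to $K(\sigma)$ exactly once.

**Lemma 3.8 (Reference Process).** *Let $n$ be large, $0\le s\le n$, and $0\le c\le n/25$. There is a reference process on $m=n-c$ data fluents, with $t\le s$, that has at least $W(n,s)/(15\cdot4^c)$ reachable situations in mode count.*

**Proof:** In Appendix.

The remaining $c$ fluents are used to force the agent to follow the process. If the number of actions is unrestricted, two are enough.

**Theorem 3.9 (Lower Bound).** *For large $n$ and $0\le s\le n$, some problem $P\in\mathcal P(n,s)$, with exponentially many actions, has $act(P)\ge W(n,s)/240$.*

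**Proof:** In Appendix.

Since this theorem counts distinct actions, it does not depend on how branching is represented. Together with Proposition 3.2, Lemma 3.3 and Theorem 3.5, it gives our main result.

**Corollary 3.10 (Exact Order).** *For each of $act$, $graph$, $reg$ and $prog$, the maximum over $\mathcal P(n,s)$ is $\Theta(W(n,s))$, uniformly in $s$. The maximum over all solvable problems with $n$ fluents is $\Theta(\lambda^n/n^\gamma)$.*

Small problems need a further idea. The next step depends on which fluents are unknown, but preconditions cannot test this, and there is no room to store the known set. We store only its size $j$. An agent that must exhibit $j$ known literals in increasing order has no choice but to exhibit its entire state. The selector was designed so that the next step can be computed from this list with logarithmic memory.

**Theorem 3.11 (Polynomially Many Actions).** *For large $n$ and $0\le s\le n$, the class $\mathcal P(n,s)$ contains dead-end-free problems $P_1$ and $P_2$, each with $n^{O(1)}$ actions, such that:*

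1. *$graph(P_1)\ge W(n,s)/n^{O(1)}$;*
2. *every action of $P_2$ mentions $O(1)$ fluents, and $graph(P_2)\ge W(n,s)/2^{O(\sqrt n)}$.*

*In both problems, each sensing action senses a single fluent.*

**Proof:** In Appendix.

By Proposition 3.2, the same lower bounds hold for every successful run of **Solve**. The proof uses the convention that plans branch only after sensing actions.

### 3.3 The Role of Sharing and of Binary Domains

The saving over $3^n$ relies on sharing continuations, as **Solve** does when it reuses a pair. Sequential composition does not provide enough sharing. Define the *written size* of a conditional plan as its number of occurrences of actions.

**Proposition 3.12 (Written Plans).** *Let $n\ge3$. Every solvable problem with $n$ fluents is solved by a conditional plan of written size at most $2\cdot4^n$. Some solvable problem, with exponentially many actions, requires written size at least $4^n/32$.*

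**Proof:** In Appendix.

The saving also relies on the fluents being Boolean. Suppose that every fluent has $d$ values, a literal specifies the value of one fluent, and sensing a fluent reveals its value. There are then $(d+1)^n$ states.

**Proposition 3.13 (Non-binary Domains).** *For each fixed $d\ge3$, there are solvable problems with $n$ $d$-valued fluents and exponentially many actions in which every solution executes $\Omega((d+1)^n/n^{3/2})$ distinct actions and visits at least that many states.*

**Proof:** In Appendix.

## 4. Conditional Planning within the Bound

In this section, we ask whether a plan can be found in time comparable to its worst-case size. The notation $O^*$ hides factors polynomial in the input size. Call a state an *exit* if it contains $G$ or if some executable action enlarges its known set.

**Algorithm 4.1.** **Explore**$(P)$

1. Start with $I$ as the only node.
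2. While some node $\sigma$ is unprocessed, do the following.
   - **2.1** If $K=K(\sigma)$ has not been met before, build a table for the assignments to $K$. Assign *stop* to those containing $G$, and an enlarging action to the other exits. By backward breadth-first search over non-sensing actions that preserve $K$, assign to each remaining state the first action of a shortest path to an exit, if there is one.
   - **2.2** Label $\sigma$ by its table entry. If this is an action, link $\sigma$ to each outcome, creating the nodes that do not yet exist.
3. Return the graph.

**Theorem 4.1 (Dead-End-Free Problems).** *On dead-end-free problems, **Explore** returns a solution in time $O^*(\lambda^n)$. For no $\varepsilon>0$ can an algorithm output solution graphs for all such problems in time $O^*((\lambda-\varepsilon)^n)$.*

**Proof:** In Appendix.

For general problems we use the Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi 2001]. It implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $v$ variables cannot be decided in time $O^*((2-\varepsilon)^v)$.

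**Theorem 4.2 (General Problems).** *Plan existence is decidable in time $O^*(3^n)$. Under SETH, it is not decidable in time $O^*((3-\varepsilon)^n)$ for any $\varepsilon>0$. The lower bound holds even without sensing actions, provided that fluents may be initially unknown.*

**Proof:** In Appendix.

## 5. Conclusion and Future Work

In this paper, we showed that for Boolean STRIPS-like problems with sensing and without conditional effects, the worst-case number of states needed is $\Theta(\lambda^n/n^\gamma)$. This holds for regression and for progression alike. Three bases thus arise in one language: $\lambda$ for plan graphs, 3 for deciding plan existence under SETH, and 4 for written plans.

Two questions remain open. With polynomially many actions, we have determined the base but not the polynomial factor. With conditional effects, a known fluent can become unknown, so Lemma 3.4 no longer applies. It would be useful to know how much forgetting is compatible with a base below 3.

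## APPENDIX

**Proof of Proposition 3.2.** Each node carries at most one action, so $act(P)\le graph(P)$.

In a run of **Solve**, each added plan consists of one action followed by plans already in $N$. Take the pairs of $N$ as nodes, with $\langle[\,],G\rangle$ as the stop node and the successful pair as the start node. This graph executes exactly as the successful plan does. Hence $graph(P)\le reg(P)$.

For the last inequality, let $\Sigma$ be the set of states in the execution tree of a solution. For $\sigma\in\Sigma$, let $rank(\sigma)$ be the least height of a subtree whose root has state $\sigma$. Call $\sigma$ *covered* if it contains the state of some pair in $N$. States of rank 0 contain $G$ and are covered initially. We cover the others in order of nondecreasing rank.

Let $\sigma$ be the next uncovered state, and let $a$ be the action at a vertex attaining its rank. All outcomes in $\Phi(a,\sigma)$ have smaller rank, so they are covered.

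- *Case 1: $a$ is non-sensing.* Let its outcome $\sigma'$ be covered by $\delta$. The set $\delta\cup\mathit{Eff}_a\subseteq\sigma'$ is consistent, and $\delta\setminus\mathit{Eff}_a\subseteq\sigma$. Since $\sigma$ is uncovered, $\delta\cap\mathit{Eff}_a\ne\emptyset$. As $Pre_a\subseteq\sigma$, step (R1) gives a state $\delta^*\subseteq\sigma$.
- *Case 2: $a$ is sensing.* The set $X=Sens_a\setminus K(\sigma)$ is nonempty, since otherwise $\sigma$ would be its own outcome. Let $\psi$ be the restriction of $\sigma$ to $Sens_a$. The outcomes are the states $\sigma\cup\xi_i$. If $\delta_i$ covers $\sigma\cup\xi_i$, then $\delta_i'=\delta_i\cup\psi\cup\xi_i$ is contained in $\sigma\cup\xi_i$ and mentions all of $Sens_a$. So (R2) gives a state $\delta^*\subseteq\sigma$.

In both cases $\delta^*$ is new, because $\sigma$ was uncovered. The run succeeds once $I$ is covered. It adds at most one pair per state of positive rank, and the initial pair can be charged to a state of rank 0. Hence $|N|\le|\Sigma|$. $\Box$

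**Proof of Lemma 3.3.**

(1) Let $\kappa$ be the largest $k\le n$ with $\binom nk\ge\min\{2^s,2^k\}$. Since $H(0.76)>0.79$, Stirling's formula gives $\kappa\ge0.76n$ for large $n$.

For $k\le\kappa$ we have $w_k\le2^k\min\{2^s,2^\kappa\}=2^{k-\kappa}w_\kappa$. These terms sum to at most $2w_\kappa$. For $k>\kappa$ we have $w_k=2^k\binom nk$, and consecutive terms have ratio $2(n-k)/(k+1)\le2/3$. These terms, if there are any, sum to at most $3w_{\kappa+1}$. The maximum is therefore attained at $\kappa$ or $\kappa+1$, and both claims follow.

(2) Let $s=n$ and $\beta=\log_2\frac\alpha{1-\alpha}=-H'(\alpha)$. For $k=\alpha n+\theta$ with $|\theta|\le\log_2n$, Stirling's formula gives
$$\log_2\binom nk-k=nH(k/n)-k-\tfrac12\log_2n+O(1)=-(1+\beta)\theta-\tfrac12\log_2n+O(1).$$
The left side decreases in $k$ for $k\ge n/2$. Hence
$$\kappa=\alpha n-\frac{\log_2n}{2(1+\beta)}+O(1).$$
Now $w_\kappa=4^\kappa$ and $w_{\kappa+1}\le4^{\kappa+1}$, so $W(n,n)=\Theta(4^\kappa)=\Theta(\lambda^n/n^\gamma)$.

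(3) By Stirling's formula, $\frac1n\log_2W(n,\lfloor\rho n\rfloor)$ tends to the maximum over $x\in[0,1]$ of $x+\min\{\rho,x,H(x)\}$. For $x\le\eta$ this expression is at most $\eta+\rho$, with equality at $x=\eta$. For $x\ge\eta$ it is at most $x+H(x)\le\eta+\rho$, because $x+H(x)$ decreases on $[2/3,1]$. $\Box$

**Proof of Lemma 3.4.** Give the root weight 1, and divide the weight of each vertex equally among its children. A vertex reached after sensing $i$ unknown fluents has weight $2^{-i}$. If its state is $\sigma$, then $i\le\min\{s,|K(\sigma)|\}$. Any set of vertices, none an ancestor of another, has total weight at most 1. Applied to the leaves, this gives the first claim.

Call a vertex a *$k$-entry* if its known set has size $k$ and no proper ancestor has a known set of that size. No $k$-entry is an ancestor of another, and each has weight at least $2^{-\min\{s,k\}}$. So there are at most $2^{\min\{s,k\}}$ of them.

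Known sets only grow along a branch. Thus every known set of size $k$ in the tree is the known set of a $k$-entry. The bound $\binom nk$ is immediate. $\Box$

**Proof of Theorem 3.5.** There are $2^{|K|}$ states with known set $K$. Summing over the known sets in the execution tree, Lemmas 3.4 and 3.3 give
$$\sum_K2^{|K|}\le\sum_kw_k\le5W(n,s).\tag{1}$$
The statement about the four measures follows from Proposition 3.2. $\Box$

**Proof of Lemma 3.7.** Choose all residues independently and uniformly. We call $r_j$ and the $r_{j,\ell}$ the residues of *level $j$*. We bound the probability that two random branches end in the same known set.

*Step 1: one level.* Let $\sigma\ne\sigma'$ be states with $j<k$ literals each, and take $\ell\in\sigma'\setminus\sigma$. Fix all residues except $r_j$ and $r_{j,\ell}$. Then $(h(\sigma),h(\sigma'))$ is a translate of $(r_j,\ r_j+r_{j,\ell})$, so it is uniform on $\mathbb Z_{m-j}^2$. Thus $next(\sigma)$ and $next(\sigma')$ are independent, and each is uniform among the fluents unknown in its own state.

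*Step 2: two branches.* Suppose that $y$ and $y'$ first differ at position $j\le t$. The states $\sigma_j(y)$ and $\sigma_j(y')$ have the same known set and contain opposite literals. Hence $\sigma_i(y)\ne\sigma_i(y')$ for all $i\ge j$.

The states $\sigma_i(y)$ and $\sigma_i(y')$ depend only on the levels below $i$. So Step 1 applies at each level $i\ge j$, conditionally on the earlier levels. Given the levels below $j$, the sets $K_y$ and $K_{y'}$ are therefore independent uniform $k$-element supersets of the same $j$-element set. They are equal with probability $1/\binom{m-j}{k-j}$.

Now choose $y$ and $y'$ independently and uniformly. They are equal with probability $2^{-t}$, and first differ at position $j$ with probability $2^{-j}$. Put $u=m-k$ and $e_i=2^i/\binom{u+i}{i}$. Then
$$\Pr[K_y=K_{y'}]=2^{-t}+\sum_{j=1}^t\frac{2^{-j}}{\binom{m-j}{k-j}}\le2^{-t}+2^{-k}\sum_{i=0}^ke_i .$$

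*Step 3: the sum.* We have $e_0=1$ and $e_i/e_{i-1}=2i/(u+i)$. This ratio is at most $2/3$ for $i\le u/2$, at most 1 for $i\le u$, at least 1 for $i\ge u$, and at least $4/3$ for $i\ge2u$.

For $i\le u$ it follows that $e_i\le e_{\lfloor i/2\rfloor}\le(2/3)^{\lfloor i/2\rfloor}$. These terms sum to at most 6.

For $u<i\le k$, put $z=\lfloor(k-i)/2\rfloor$. The hypothesis gives $k\ge3u$, so $k-z\ge(k+i)/2\ge2u$. Hence $e_i\le e_{k-z}\le(3/4)^ze_k$. These terms sum to at most $8e_k$.

Therefore
$$\Pr[K_y=K_{y'}]\le2^{-t}+6\cdot2^{-k}+\frac8{\binom mk}\le\frac{15}{\min\{2^t,\binom mk\}} .$$

*Step 4: fixing the selector.* Some selector satisfies this bound with the probability taken over $y,y'$ alone. If it gives $D$ distinct sets $K_y$, then that probability is at least $1/D$ by the Cauchy–Schwarz inequality. The lemma follows. $\Box$

**Proof of Lemma 3.8.** Take $k^*$ from Lemma 3.3, and put $k=k^*-c$ and $t=\min\{s,k\}$. From $k^*\ge0.76n$ and $c\le n/25$ we get $k\ge3m/4$. Moreover,
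$$\binom mk\Big/\binom n{k^*}=\prod_{i=1}^c\frac{k+i}{m+i}\ge2^{-c},\qquad 2^t\ge2^{-c}\min\{2^s,2^{k^*}\}.$$
Use the selector of Lemma 3.7. Every assignment to every $K_y$ is reached in mode *count*. The number of these situations is at least
$$\frac{2^k}{15}\min\left\{2^t,\binom mk\right\}\ge\frac{w_{k^*}}{15\cdot4^c}.\qquad\Box$$

**Proof of Theorem 3.9.** Apply Lemma 3.8 with $c=2$, and encode each mode $\mu$ by an assignment $[\mu]$ to the two remaining fluents. Put $I=[\mathit{grow}]$ and $G=[\mathit{done}]$.

For each reachable situation $(\mu,\sigma)$ with $\mu\neq\mathit{done}$, introduce an action $a_{\mu,\sigma}$. Its precondition is $[\mu]\cup\sigma$, and it performs the prescribed step: it senses one fluent, sets one fluent, or changes the mode. Following the process solves the problem with sensing depth $t\le s$.

We check that no shortcut exists. In the state $[\mu]\cup\sigma$ of a reachable situation, the executable actions are the $a_{\mu,\tau}$ with $\tau\subseteq\sigma$.

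- If $\mu$ is *reset* or *count*, then $|\tau|=|\sigma|=k$, so $\tau=\sigma$.
- If $\mu$ is *grow* and $\tau\subsetneq\sigma$, write $\sigma=\sigma_j(y)$ and $\tau=\sigma_i(y')$ with $i<j$. The strings $y$ and $y'$ agree in their first $i$ positions, since otherwise $\tau$ and $\sigma$ would contain opposite literals. Thus $\tau=\sigma_i(y)$. The action $a_{\mu,\tau}$ either senses a fluent already known in $\sigma$, or makes false a fluent already false in $\sigma$. It leaves the state unchanged.

So every execution follows the reference process, apart from steps that change nothing. A solution has a branch for every $y$, and that branch must reach *done*. It therefore executes $a_{\mathit{count},\sigma}$ for every reachable situation $(\mathit{count},\sigma)$. There are at least $W(n,s)/240$ of these. $\Box$

**Proof of Theorem 3.11.** We first compile an arbitrary reference process on $m\le n$ data fluents into a planning problem.

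*Step 1: computing the next step.* Fix a mode $\mu\ne\mathit{done}$ and a size $j\le k$, with $j=k$ unless $\mu=\mathit{grow}$. There is a deterministic automaton with $n^{O(1)}$ states that reads the $j$ literals of a state $\sigma$ twice, each time in increasing order of index, and outputs the step prescribed for $(\mu,\sigma)$.

In mode *grow* with $j<k$, the first pass adds residues to obtain $h(\sigma)$. The second pass keeps a pointer $z$, initially $h(\sigma)+1$. On reading a literal over $x_i$ with $i\le z$, it increases $z$ by one. At the end, $x_z=next(\sigma)$. In mode *grow* with $j=k$, the output is constant.

In the other two modes, it is enough to record the parity of the number of true fluents, the first known fluent and its value, the first true fluent, and the literal that follows it.

*Step 2: control states.* There are three kinds of control state.

- A *scanning state* records $\mu$, $j$, the current pass, the number of literals read in that pass, the last index read, and the automaton state. The scanning state at the start of the first pass is $home(\mu,j)$.
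- A *commit state* records $\mu$, $j$ and a step of the process.
- There is a single state *done*.

There are at most $n^C$ control states, for an absolute integer constant $C$. For now, encode each control state $q$ by an assignment $[q]$ to $c=\lceil C\log_2n\rceil$ control fluents. An action *moves* from $q$ to $q'$ if its precondition includes $[q]$ and its effect includes $[q']$. Put $I=[home(\mathit{grow},0)]$ and $G=[\mathit{done}]$.

*Step 3: actions.*

- *Read.* Take a scanning state with fewer than $j$ literals read in the current pass, and a data literal $\ell$ whose index exceeds the last one read in that pass. An action with the additional precondition $\ell$ moves to the updated scanning state.
- *End of pass.* When $j$ literals have been read in the first pass, an action moves to the start of the second. When $j$ have been read in the second, an action moves to the commit state for the automaton's output.
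- *Restart.* From each scanning state, an action moves to $home(\mu,j)$.
- *Commit.* If the step in a commit state $q$ is not a sensing step, one action performs it and moves to the appropriate home state or to *done*. If the step senses $x$, there is a sensing action with precondition $[q]$ that senses $x$. Two further actions, with the additional preconditions $x$ and $\neg x$ respectively, move from $q$ to $home(\mathit{grow},j+1)$.

There are $O(n^{C+1})$ actions.

*Step 4: the process is forced.* We claim that whenever the control is in a scanning state for $(\mu,j)$, the data state $\sigma$ has exactly $j$ literals and $(\mu,\sigma)$ is a reachable situation. This holds initially, and the first three kinds of action do not change $\sigma$.

A completed pass has read $j$ distinct literals of $\sigma$ in increasing order, so it has read exactly $\sigma$. Hence the only commit state that can be entered next is the one for the prescribed step. If that step senses $x$, then $x$ is unknown on entry, and the control cannot leave until $x$ has been sensed. So the next home state is entered with a next situation of the process, which proves the claim.

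From any reachable state other than a goal state, the agent can restart or finish the current commit, and then follow the process to *done*. The problem is therefore dead-end-free and has a solution of sensing depth $t$.

*Step 5: nodes cannot be shared.* Let $Z$ consist of the states $[home(\mathit{count},k)]\cup\sigma$ for which $(\mathit{count},\sigma)$ is reachable. By Step 4, every solution visits every member of $Z$.

Suppose that a solution reaches the same node with two members of $Z$, whose data parts are $\sigma$ and $\sigma'$. No sensing action is executable from then on. Both executions therefore follow the same path in the graph and perform the same actions.

These actions lead to *done*, so they include a commit. Before the first commit no data fluent changes, and at least one pass is completed. The $k$ distinct literals read in that pass are preconditions, so they belong to both $\sigma$ and $\sigma'$. As $|\sigma|=|\sigma'|=k$, we get $\sigma=\sigma'$. Hence every solution has at least $|Z|$ nodes.

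*Step 6: parameters.* For large $n$ we have $c\le n/25$. Lemma 3.8 then gives a process with $|Z|\ge W(n,s)/(15\cdot4^c)$, which proves item 1.

For item 2, write each control state as $2C$ digits in base $\lceil\sqrt n\rceil$. Represent each digit by $\lceil\sqrt n\rceil$ fluents, exactly one of which is true. Testing a control state now takes $2C$ literals, and changing it takes at most $4C$ effects. Each action also mentions at most one data fluent. The argument is unchanged, with $c=2C\lceil\sqrt n\rceil$. $\Box$

**Proof of Proposition 3.12.** For the upper bound, take any solution and define ranks as in the proof of Proposition 3.2. In each state of positive rank, use the action at a vertex attaining that rank, and stop at rank 0. Ranks strictly decrease, so no branch repeats a state.

The known sets on a branch form a chain, so the branch has at most $\sum_{k=0}^n2^k<2^{n+1}$ states. By Lemma 3.4 there are at most $2^n$ branches. Writing this tree as a conditional plan gives written size at most $2\cdot4^n$.

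For the lower bound, use $m=n-2$ initially unknown data fluents, and two fluents encoding the modes *start*, *count* and *done*. The initial mode is *start* and the goal is *done*. The actions are as follows.

- One action, executable only in mode *start*, senses all data fluents.
- For each data assignment $y$, one action has precondition $[\mathit{start}]\cup y$. If $y$ has odd parity, it switches to *done*. Otherwise it makes all data fluents false and switches to *count*.
- For each data assignment $y$, a *counting action* has precondition $[\mathit{count}]\cup y$. It writes the binary successor of $y$, or switches to *done* if $y$ is last.

A solution has one execution for each sensed assignment $y$. Each of the $2^m$ counting actions is executed for every even $y$ and for no odd $y$.

Every case statement follows the sensing action, so its conditions are evaluated in the state $[\mathit{start}]\cup y$. Also, an execution that enters $p_1;p_2$ enters both $p_1$ and $p_2$, since it does not fail. By induction on nesting, an occurrence of an action is executed for $y$ exactly when $[\mathit{start}]\cup y$ satisfies the conditions of all branches enclosing that occurrence.

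These conditions are conjunctions of literals, so the set of such $y$ is empty or a subcube. A subcube without odd points has only one point. Hence each counting action occurs at least $2^{m-1}$ times, and the written size is at least $2^{2m-1}=4^n/32$. $\Box$

**Proof of Proposition 3.13.** Put $m=n-2$ and $t=k=\lceil dm/(d+1)\rceil$. Define selectors as before, with one residue for each level and each fluent-value literal, and let $y$ range over $\{0,\ldots,d-1\}^k$.

Two random strings first differ at position $j$ with probability at most $d^{1-j}$. Steps 1 and 2 of the proof of Lemma 3.7 thus give
$$\Pr[K_y=K_{y'}]\le d^{-k}+d\sum_{j=1}^kf_j,\qquad f_j=\frac{d^{-j}}{\binom{m-j}{k-j}} .$$
The ratio $f_{j+1}/f_j=(m-j)/(d(k-j))$ is nondecreasing in $j$, so $f_j\le\max\{f_0,f_k\}$. Since $d\ge3$, we have
$$d^k\ge3^{3m/4}\ge2^m\ge\binom mk .$$
Hence $f_k\le f_0=1/\binom mk$, and the probability is at most $(1+dk)/\binom mk$. So some selector gives at least $\binom mk/(1+dk)$ distinct sets $K_y$.

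Use the construction of Theorem 3.9, with a fixed enumeration of the $d^k$ assignments to each $K_y$. When growth ends, one action writes the first assignment and switches to *count*. Each counting action writes the next assignment, and the last one switches to *done*. The check that no shortcut exists is unchanged.

Every solution therefore visits at least $d^k\binom mk/(1+dk)$ states in mode *count*, and executes a different action in each. By Stirling's formula, $d^k\binom mk=\Theta((d+1)^m/\sqrt m)$. $\Box$

**Proof of Theorem 4.1.** Every node created by **Explore** is a reachable state, and so has a solution. Follow that solution until it first reaches an exit. Sensing actions before that point change nothing and can be omitted, and the other actions preserve the known set. Hence the node has a table entry.

Each step of the returned graph either enlarges the known set or reduces the distance to an exit. All executions therefore terminate, and they stop only at goal states. So the graph is a solution.

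The table for $K$ is built once, in time $O^*(2^{|K|})$. Every set $K$ that is met occurs in the execution tree. By (1) and Lemma 3.3, all tables together take time $O^*(\lambda^n)$, and there are $O(\lambda^n)$ nodes.

Each sensing node has at least two outcomes and occurs in the execution tree, which has at most $2^n$ leaves. So at most $2^{n+1}$ edges leave sensing nodes. The total time is $O^*(\lambda^n)$.

For the lower bound, Theorem 3.11 with $s=n$ gives dead-end-free inputs of size $n^{O(1)}$ on which every solution graph has at least $\lambda^n/n^{O(1)}$ nodes. $\Box$

**Proof of Theorem 4.2.** *Upper bound.* We determine the solvable states by processing known sets in order of decreasing size. For a sensing action $a$, let $good(a,\sigma)$ mean that every extension of $\sigma$ with known set $K(\sigma)\cup Sens_a$ is solvable. If $x\in Sens_a\setminus K(\sigma)$, then
$$good(a,\sigma)=good(a,\sigma\cup\{x\})\wedge good(a,\sigma\cup\{\neg x\}).$$
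If there is no such $x$, then $good(a,\sigma)$ says that $\sigma$ is solvable.

For a set $K$, first mark the assignments that contain $G$ or have an executable enlarging action whose outcomes are all solvable. This uses only values computed for larger sets. A backward search over the non-sensing actions that preserve $K$ then finds the remaining solvable assignments. The total time is $\sum_KO^*(2^{|K|})=O^*(3^n)$.

*Lower bound.* Fix a large multiple $b$ of 3. On a block of $b$ fluents, call a state a *codeword* if it has exactly $2b/3$ literals. No codeword contains another. Their number, $2^{2b/3}\binom b{2b/3}$, is the largest of $b+1$ terms that sum to $3^b$. So there are at least $2^g$ codewords, where $g=\lfloor\log_2(3^b/(b+1))\rfloor$.

Take a CNF formula with $v$ variables and $L$ clauses. Divide its variables into $B=\lceil v/g\rceil$ groups of size at most $g$. Give each group a block of $b$ initially unknown fluents, and represent the assignments to the group by distinct codewords. Add a binary stage counter, initially 0, with goal value $B+L$. Every action requires one value of the counter and increases it by one.

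- The first $B$ stages correspond to the groups. For each assignment to the current group, an action writes its codeword.
- The last $L$ stages correspond to the clauses. For each assignment to a group that satisfies a literal of the current clause, an action has its codeword as a precondition.

Since no codeword contains another, a codeword holds in a block exactly when it is the one that was written there. So a plan exists if and only if the formula is satisfiable. For fixed $b$ the problem has polynomial size, and $n=bv/g+O(\log(v+L))$.

As $b$ grows, $b/g$ tends to $1/\log_23$. Given $0<\varepsilon<1$, we can therefore fix $b$ with $(3-\varepsilon)^{b/g}<2$. An $O^*((3-\varepsilon)^n)$ algorithm for plan existence would then contradict SETH. $\Box$
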